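\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\GL}{\mathbf{GL}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\gothg}{\mathfrak{g}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}

\title{A Short Stability Proof for Equivariant Tracking of Bounded\\ Euler--Poincar\'e Trajectories on Matrix Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

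\begin{document}
\maketitle

\begin{abstract}
Hampsey, van Goor, Banavar and Mahony introduced an equivariant tracking error, and a controller based on it, for fully actuated Euler--Poincar\'e systems on a matrix Lie group.
The existing stability proofs differentiate a time-varying inertia and then appeal to Barbalat's lemma.
In this paper, we give a self-contained proof that takes neither step.
Subtracting the two equations of motion gives an energy identity with constant inertia, and one integration by parts gives convergence.
If the desired configuration, its inverse and the desired velocity are bounded, then zero error is locally asymptotically stable and every error trajectory approaches the equilibrium set, taken in the closure of the group.
The velocity bound is used in the original proof but is missing from the original statement.
An example on $\SO(3)$ shows that the statement is false if this bound is simply left out.
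\end{abstract}

\section{Introduction}

Many tracking controllers for mechanical systems combine a feedforward term with an artificial spring and damper.
The energy of the error then decreases at a rate that depends only on the velocity error, so a further argument is needed for the configuration.
One classical method is to pair the velocity with the configuration error.
\citet{Kod88} used such a cross term to build strict Lyapunov functions, and \citet{BM99} used one for tracking on manifolds.
\citet{HJ98} paired the velocity with the gradient of the potential to study damped gradient systems.

On a Lie group, the feedforward can be chosen to make the error dynamics autonomous \citep{MBD06,WK24}.
\citet{H24} took a different route, defining the error through a semidirect product structure on the phase space.
They showed that this error obeys equations of Euler--Poincar\'e form (their Theorem~4.1), with an inertia that varies in time.
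Their stability theorem (Theorem~4.3) asserts that a PD type control drives the error to its equilibrium set and makes zero error locally asymptotically stable.
Its proof differentiates the inverse error inertia, deduces an energy balance, bounds the second derivative of the energy, and applies Barbalat's lemma twice.

More recently, \citet{H25} derived the error dynamics from left invariance on the semidirect product and proved local stability for more general potentials and inertias.
In \citet{H26}, the argument is simplified for $\SE(3)$, the error dynamics are found by direct differentiation, and the control is written out in body coordinates.
Both stability proofs differentiate the time-varying inertia and then use the LaSalle--Yoshizawa theorem followed by Barbalat's lemma.

In this paper, we obtain the error dynamics and the stability theorem from one identity for the plain momentum difference $P-P_d$.
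In this variable the inertia is constant, and the feedforward cancels the only term containing the desired velocity.
The energy identity becomes a one-line computation and shows that the velocity error is square integrable.
An integration by parts gives the same for the spring force, and convergence follows from the fundamental theorem of calculus.
We need no error inertia, no uniform continuity argument and no invariance theorem.
The error, controller and energy are those of \citet{H24}, the direct derivation of the error dynamics is close to that in \citet{H26}, and the cross term is the classical one above.
The contribution is the shorter proof obtained by combining them in these variables.

The printed statement of the stability theorem needs two corrections.
First, it assumes only that the desired configuration and its inverse are bounded, although its proof also treats the desired velocity as bounded when estimating the derivative of the velocity error.
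Proposition~\ref{prop:example} shows that both convergence and local asymptotic stability can fail under the printed hypotheses.
We prove these two claims with the velocity bound and the remaining claims without it.
Second, if the group is not closed in the space of all matrices, the equilibrium set must be taken in its closure (Remark~\ref{rem:closure}).
This makes no difference for $\SO(n)$, $\SE(n)$ or $\mathbf{SL}(n)$.

\section{Preliminaries}

\subsection{Notation}

Let $\G$ be a matrix Lie group, that is, a closed subgroup of $\GL(n)$.
Write $\gothg$ for its Lie algebra and $\overline{\G}$ for its closure in $\R^{n\times n}$.
Set $\Ad_XV=XVX^{-1}$ and $\ad_VW=[V,W]=VW-WV$.

We use the inner product $\langle X,Y\rangle=\tr(X^\top Y)$, with norm $|\cdot|$, to identify $\gothg^*$ with $\gothg$.
A star then denotes the adjoint of a linear map on $\gothg$, and the map $K$ of \citet{H24} becomes the identity.
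The orthogonal projection of $\R^{n\times n}$ onto $\gothg$ is written $\mathbb{P}_\gothg$.
For $\gothg=\so(n)$ it takes the skew-symmetric part.

Inputs are continuous, trajectories are continuously differentiable, and $L^2$ means square integrable on $[0,\infty)$.

\subsection{Useful identities}

Let $\dot Q_d=Q_dU_d$ with $Q_d\in\G$ and $U_d\in\gothg$, and put $A:=\Ad_{Q_d}$.
The product rule gives $\dot A=A\ad_{U_d}$.
Conjugation preserves brackets, so $A\ad_V=\ad_{AV}A$ for all $V\in\gothg$.
Taking adjoints,
\begin{align}
\dot A^*&=\ad_{U_d}^*A^*, \label{eq:Adot}\\
A^*\ad_{AV}^*&=\ad_V^*A^*. \label{eq:swap}
\end{align}

\section{Extended Euler--Poincar\'e Equations}

The extended Euler--Poincar\'e equations are
\begin{equation}\label{eq:EP}
\dot Q=QU,\qquad \dot P=\ad_U^*P+\tau,
\end{equation}
with configuration $Q\in\G$, momentum $P\in\gothg$ and inputs $U,\tau\in\gothg$.
No relation between $P$ and $U$ is imposed until Section~\ref{sec:energy}.
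Let $(Q_d,P_d)$ be a desired trajectory of \eqref{eq:EP} on $[0,\infty)$ with inputs $(U_d,\tau_d)$, and write
\[
u:=U-U_d,\qquad p:=P-P_d .
\]
In components, the error $e=(Q_E,P_E)$ and the control errors $(v,\tilde\tau)$ of \citet{H24} are
\begin{equation}\label{eq:errors}
\begin{aligned}
Q_E&:=QQ_d^{-1}, &\qquad P_E&:=(A^*)^{-1}p,\\
v&:=Au, &\qquad \tilde\tau&:=(A^*)^{-1}(\tau-\tau_d)+\ad_v^*(A^*)^{-1}P_d .
\end{aligned}
\end{equation}
That paper writes $\tilde U_\psi$ for $v$ and $\tilde\tau_\psi$ for $\tilde\tau$.
Any value of $\tilde\tau$ can be assigned by a unique choice of $\tau$.

\begin{lemma}\label{lem:difference}
For any two trajectories of \eqref{eq:EP}, one has $\dot p=\ad_U^*p+A^*\tilde\tau$.
\end{lemma}

\begin{proof}
Subtracting the two momentum equations gives $\dot p=\ad_U^*p+(\ad_u^*P_d+\tau-\tau_d)$.
By \eqref{eq:swap}, the term in parentheses is $A^*\tilde\tau$.
\end{proof}

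\section{Control Error}

We first recover the error dynamics \citep[Theorem~4.1]{H24}.

\begin{theorem}\label{thm:error}
For any two trajectories of \eqref{eq:EP}, the errors \eqref{eq:errors} satisfy the extended Euler--Poincar\'e equations
\begin{equation}\label{eq:errdyn}
\dot Q_E=Q_Ev,\qquad \dot P_E=\ad_v^*P_E+\tilde\tau .
\end{equation}
\end{theorem}

\begin{proof}
The product rule gives $\dot Q_E=Q(U-U_d)Q_d^{-1}=Q_Ev$.
Differentiating $A^*P_E=p$ gives
\[
A^*\dot P_E=\dot p-\ad_{U_d}^*p=\ad_u^*p+A^*\tilde\tau=A^*(\ad_v^*P_E+\tilde\tau),
\]
where the three equalities use \eqref{eq:Adot}, Lemma~\ref{lem:difference} and \eqref{eq:swap} in turn.
\end{proof}

\subsection{Energy and stability}\label{sec:energy}

From now on both trajectories are physical: $P=\mathbb{I}U$ and $P_d=\mathbb{I}U_d$ for a constant, symmetric, positive definite inertia $\mathbb{I}$.
In particular, $p=\mathbb{I}u$.
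Define
\[
\gamma(X):=\mathbb{P}_\gothg\big(X^\top(X-I)\big),\qquad g(t):=\gamma(Q_E(t)),
\]
and the equilibrium set $\calE:=\{(X,0):X\in\overline{\G},\ \gamma(X)=0\}$.
The next result is \citet[Theorem~4.3]{H24}, with the two corrections described in the introduction.

\begin{theorem}\label{thm:stability}
Suppose that $Q_d$ and $Q_d^{-1}$ are bounded.
For any gains $k_p,k_v>0$, apply the control
\begin{equation}\label{eq:control}
\tilde\tau=-k_vv-\ad_{AU_d}^*P_E-k_pg .
\end{equation}
\begin{enumerate}
\item[(i)] Every error trajectory exists for all $t\ge0$ and is bounded.
The point $(I,0)$ is a stable equilibrium and is isolated in $\calE$.
\item[(ii)] If $U_d$ is also bounded, then from every initial condition $P_E\to0$, $g\to0$, and the distance from $e(t)$ to $\calE$ tends to zero.
Moreover, $(I,0)$ is locally asymptotically stable.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $A$ and $A^{-1}$ are bounded, the norms of $u$, $v$, $p$ and $P_E$ agree up to constant factors independent of time.

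(i) By \eqref{eq:swap}, $A^*$ maps the middle term of \eqref{eq:control} to $-\ad_{U_d}^*p$.
Lemma~\ref{lem:difference} therefore reads
\begin{equation}\label{eq:closed}
\dot p=\ad_u^*p-A^*(k_vv+k_pg).
\end{equation}
Let $\calL:=\frac12\langle\mathbb{I}u,u\rangle+\frac{k_p}{2}|Q_E-I|^2$.
Then
\begin{equation}\label{eq:energy}
\dot\calL=\langle\dot p,u\rangle+k_p\langle Q_E-I,Q_Ev\rangle
=-\langle k_vv+k_pg,v\rangle+k_p\langle g,v\rangle=-k_v|v|^2,
\end{equation}
where the second equality uses $\langle\ad_u^*p,u\rangle=\langle p,[u,u]\rangle=0$ and $Au=v\in\gothg$.

The function $\calL$ lies between two positive constant multiples of $|Q_E-I|^2+|P_E|^2$.
Hence $e$ is bounded and $(I,0)$ is a stable equilibrium.
There is no escape in finite time, because $p$ is bounded and $Q_E$ solves $\dot Q_E=Q_Ev$ with $v$ bounded in $\gothg$.
Integrating \eqref{eq:energy} gives $v\in L^2$.

Each $X\in\G$ near $I$ equals $\exp\xi$ for a small $\xi\in\gothg$, and then both $X-I$ and $\gamma(X)$ equal $\xi+O(|\xi|^2)$.
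So there is a $\delta>0$ such that
\begin{equation}\label{eq:local}
|X-I|\le2|\gamma(X)|\qquad\text{whenever }|X-I|<\delta,
\end{equation}
for $X$ in $\G$ and, by continuity, in $\overline{\G}$.
Thus $(I,0)$ is isolated in $\calE$.

(ii) By \eqref{eq:errdyn} and \eqref{eq:control},
\[
\dot P_E+k_pg=\ad_{v-AU_d}^*P_E-k_vv,\qquad \dot g=\mathrm{D}\gamma(Q_E)[Q_Ev].
\]
Here $\gamma$ is a polynomial and $v$, $AU_d$ and $Q_E$ are bounded.
Hence, for some constant $C$,
\begin{equation}\label{eq:bounds}
|P_E|\le C|v|,\qquad |\dot P_E+k_pg|\le C|v|,\qquad |\dot g|\le C|v| .
\end{equation}
With $C':=C^2+C^2/(2k_p)$, it follows that
\begin{equation}\label{eq:cross}
\ddt\langle P_E,g\rangle\le-k_p|g|^2+C|v||g|+C^2|v|^2\le-\frac{k_p}{2}|g|^2+C'|v|^2 .
\end{equation}
Since $\langle P_E,g\rangle$ is bounded and $v\in L^2$, integrating \eqref{eq:cross} gives $g\in L^2$.

By \eqref{eq:bounds}, the pair $z:=(P_E,g)$ and its derivative now both lie in $L^2$.
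So $|z|^2$ has the integrable derivative $2\langle z,\dot z\rangle$ and tends to a limit.
The limit is zero because $|z|^2$ is integrable.
Every limit point of the bounded curve $e$ therefore lies in $\calE$, and the distance from $e(t)$ to $\calE$ tends to zero.
Finally, if $e(0)$ is close to $(I,0)$, stability keeps $|Q_E-I|<\delta$, and \eqref{eq:local} gives $|Q_E-I|\le2|g|\to0$.
\end{proof}

The following remarks are not needed for the proof.

\begin{remark}
Under the hypotheses of (ii), the local convergence is exponential.
One constant $C$ serves in \eqref{eq:bounds} for all trajectories with $\calL(0)<k_p\delta^2/2$.
On these, $\calL$ is comparable to $|v|^2+|g|^2$, by \eqref{eq:local} and $|g|\le|Q_E||Q_E-I|$.
For small $\varepsilon>0$ the same holds for $W:=\calL+\varepsilon\langle P_E,g\rangle$.
Then \eqref{eq:energy} and \eqref{eq:cross} give
$\dot W\le-(k_v-\varepsilon C')|v|^2-\frac{\varepsilon k_p}{2}|g|^2\le-cW$
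for some $c>0$.
\end{remark}

\begin{remark}
The conclusion $P_E\to0$ already holds under the hypotheses of (i), by the argument of \citet{Tao97}.
Equation \eqref{eq:closed} does not contain $U_d$, so $\dot p$ is bounded.
The derivative of $|p|^3$ is at most $3|p|^2|\dot p|$ in absolute value, and so is integrable.
Thus $|p|$ has a limit, which is zero since $p\in L^2$.
\end{remark}

\begin{remark}\label{rem:closure}
One cannot replace $\overline{\G}$ by $\G$ in the definition of $\calE$.
For $\G=\GL(1)$ we have $\gamma(X)=X(X-1)$, whose only zero in $\G$ is $1$.
A trajectory with $Q_E(0)<0$ stays negative, so under the hypotheses of (ii) it tends to $0\notin\G$.
\end{remark}

\section{Example: an unbounded desired velocity on $\SO(3)$}

We now show that Theorem~\ref{thm:stability}(ii) fails if the bound on $U_d$ is deleted.
The reference below spins so quickly that the spring force averages out before it can correct the attitude.

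\subsection{Desired trajectory}

For $x\in\R^3$, let $\|x\|$ be the Euclidean norm and let $x^\times\in\so(3)$ be the matrix of $y\mapsto x\times y$.
Then $|x^\times|^2=2\|x\|^2$ and $[x^\times,y^\times]=(x\times y)^\times$.
Take $\G=\SO(3)$, let $\mathbb{I}$ be the identity, and set $k_p=k_v=1$.
Fix a unit vector $a\in\R^3$ and define
\begin{equation}\label{eq:reference}
\omega(t):=4\exp(t),\qquad Q_d:=\exp(\omega a^\times),\qquad U_d=P_d=\tau_d:=\omega a^\times .
\end{equation}
Since $\dot\omega=\omega$, this is a smooth physical trajectory of \eqref{eq:EP}.
Both $Q_d$ and $Q_d^{-1}$ are bounded.

\subsection{Failure of convergence}

\begin{proposition}\label{prop:example}
Apply the control \eqref{eq:control} with the reference \eqref{eq:reference}.
Let $P_E(0)=0$, and let $Q_E(0)$ be a rotation through any angle $\theta\in(0,\pi)$ about an axis perpendicular to $a$.
Then $e(t)$ does not approach $\calE$.
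In particular, $(I,0)$ is not locally asymptotically stable.
\end{proposition}

\begin{proof}
Here $A$ is orthogonal, $AU_d=U_d$ and $\ad_V^*=-\ad_V$.
In particular, $P_E=v$.
Write $R=Q_E$, $v=x^\times$ and $g=\frac12(R-R^\top)=y^\times$.
Equations \eqref{eq:errdyn} and \eqref{eq:control} become
\[
\dot R=Rx^\times,\qquad \dot x=\omega\,a\times x-x-y .
\]
If $\varphi(t)\in[0,\pi]$ is the rotation angle of $R$, then $\|y\|=\sin\varphi$ and $\calL=\|x\|^2+4\sin^2(\varphi/2)$.
The rotations occurring in $\calE$ are thus those of angle $0$ or $\pi$.
Put $\rho:=2\sin(\theta/2)$.
By \eqref{eq:energy}, $\calL\le\rho^2$, so $\varphi\le\theta$, $\|x\|\le\rho$ and $\|y\|\le\rho$ for all time.

The vector $b:=R(a+x/\omega)$ satisfies
\[
\dot b=R\Big(x\times a+\frac{\dot x-x}{\omega}\Big)=-\frac{R(2x+y)}{\omega},
\]
and so travels a total distance of at most $\int_0^\infty(3\rho/\omega)\,\mathrm{d}t=3\rho/4$.
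It starts at distance $\|R(0)a-a\|=\rho$ from $a$, and $b-Ra\to0$.
Therefore
\[
\liminf_{t\to\infty}\|R(t)a-a\|\ge\rho/4 .
\]
For large $t$ the angle $\varphi$ is thus bounded away from $0$, while $\varphi\le\theta<\pi$.
So $e(t)$ does not approach $\calE$.
The last claim follows because $\theta$ can be arbitrarily small.
\end{proof}

\section{Conclusion}

We have derived the error dynamics and the stability of the controller of \citet{H24} from the difference of the two momentum equations.
When the desired configuration, its inverse and the desired velocity are bounded, the convergence proof consists of the energy identity \eqref{eq:energy} and the inequality \eqref{eq:cross}.
The same two formulas give local exponential stability.
Without the velocity bound, zero error is still stable and the momentum error still tends to zero, but the configuration error need not approach the equilibrium set.

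\end{document}
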